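# The Price of Efficient Denoising Score Matching: √d Evaluations by Selection, d by Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Score Matching (DSM) is as efficient as maximum likelihood when the injected noise is integrated out exactly. In training, each example receives finitely many network evaluations, and the regression noise that remains is heteroscedastic. *How many evaluations per example does it take to recover the efficiency of maximum likelihood?* We prove that about $\sqrt d$ suffice in dimension $d$. We construct an unbiased stochastic gradient of the standard diffusion loss that attains a $1-O(\eta)$ fraction of the Fisher information, using $\tilde O(\sqrt d/\eta)$ evaluations per unit of log noise range. The guarantee covers every well-specified model whose likelihood gradient has a fourth moment, with no smoothness, log-concavity or separation assumption on the data. We also prove that reweighting cannot achieve this. For any fixed noise distribution, any state-dependent weights and scores of all orders up to $k$, DSM needs $\Omega(d/(k\log d))$ independent draws in the worst case. Finally, among linear rules that select from Gaussian-noised copies of an example, $\sqrt d$ is optimal up to logarithms, and the selection must depend on the example.

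## 1 INTRODUCTION

Diffusion models are trained by DSM (Vincent, 2011), a tractable form of score matching (Hyvärinen, 2005). Chewi et al. (2025) showed that DSM over a full range of noise levels attains the Cramér–Rao bound. Their estimator takes exact expectations over the noise and its level, which amounts to infinitely many evaluations per example.

Zhang et al. (2025) asked whether DSM is really score matching "for free". They observed that the conditional covariance of the denoising target varies with the noisy point, and is large between modes. They proposed its inverse, the Godambe weight, for general smooth noise and scores of arbitrary order. This weight is optimal within its class. Their analysis leaves open how far that class is from maximum likelihood, and what it costs to close the gap.

We answer both questions, up to logarithmic factors. In high dimension, the information that an example carries about a parameter can be concentrated in a range of log noise levels of width about $1/d$, whose location depends on the example. A weight cannot recover information from draws that miss this range. The same conditional covariance is more useful for deciding *where to evaluate the network*. Our estimator fixes one noise vector, bisects the noise levels where the prediction changes abruptly, and spends further evaluations in proportion to the size of the covariance.

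Our contributions are:

- **Efficiency with $\tilde O(\sqrt d)$ evaluations.** Our stochastic gradient is unbiased for any network. In a well-specified model it is close in mean square to the likelihood gradient, in all parameter directions at once (Theorem 3.5).
- **The limit of weighting.** No choice of fixed noise, weights and bounded score order brings the number of independent draws below $d/\log d$ (Theorem 3.2).
- **A Godambe-weighted energy inequality.** The sensitivity of the second-order score to the parameters, divided by the local variance, has only polylogarithmic total energy (Lemma 3.3).
- **Optimality of the square root.** Selection rules need $\Omega(\sqrt d/\log d)$ evaluations. They need $\Omega(d/\log d)$ if their noise levels ignore the example, even when tuned to the data distribution (Theorem 3.7).

## 2 PRELIMINARIES

Throughout, $c,C>0$ denote absolute constants that may change from line to line.

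**Denoising score matching:** Let $X\sim p$ in $\mathbb R^d$ and let $Z\sim\mathcal N(0,\mathrm{Id})$ be independent of $X$. We index noise levels by $\tau=\log(1/\sigma)$ in a window $[\tau_0,\tau_1]$ of length $H\ge1$, and put $Y_\tau=X+e^{-\tau}Z$. Integrals in $\tau$ run over this window unless stated otherwise. A network $\epsilon_\theta(y,\tau)$ predicts $Z$, so its score is $-\epsilon_\theta/\sigma$. With the usual $\sigma^2$ weight and log-uniform levels, the loss of an example is

$$\mathcal L(\theta;X)=\int \mathbb E\big[\,|Z-\epsilon_\theta(Y_\tau,\tau)|^2\mid X\big]\,d\tau .$$

Put $A_\theta=\mathrm{Id}-\sigma\nabla_y\epsilon_\theta$. Gaussian integration by parts gives $\mathbb E[Z\cdot\epsilon_\theta\mid X]=d-\mathbb E[\operatorname{tr}A_\theta\mid X]$. Hence

$$\mathcal L(\theta;X)=\mathbb E\Big[\int\big(\operatorname{tr}A_\theta+\epsilon_\theta\cdot(\epsilon_\theta-Z)\big)\,d\tau\;\Big|\;X\Big].\tag{1}$$

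We call a network *regular* if (1) holds and can be differentiated in $\theta$ under the integrals. Smooth networks with derivatives of polynomial growth are regular. One *evaluation* consists of a forward pass at one point, one Jacobian–vector product, and one backward pass through both.

**Well-specified models:** Let $p=p_{\theta^*}$ belong to a family $\{p_\theta\}$, and let $\epsilon_\theta$ be the exact conditional mean of $Z$ under $p_\theta$. Write $f=\nabla_\theta\log p_\theta|_{\theta^*}$ for the likelihood gradient and $\mathcal I=\mathbb E ff^\top$ for the Fisher information. We assume that $\nabla_\theta\int\phi\,dp_\theta=\int\phi f\,dp$ at $\theta^*$ for bounded $\phi$, and that

$$\|v\cdot f\|_{L^4(p)}\le K\,\|v\cdot f\|_{L^2(p)}\quad\text{for all }v.$$

Our bounds depend on $K$ only through $\log K$.

A *binary model* is a family $p_\theta=(1+\theta f)p$ with $\theta^*=0$, where $p$ lives on $\{\pm1\}^d$ and $f$ is $\pm1$-valued with mean zero. It has $\mathcal I=K=1$.

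**Heteroscedasticity:** Let $\langle\cdot\rangle_\tau$ denote the posterior average over the clean point $x$ given $Y_\tau$. Let $z=(Y_\tau-x)/\sigma$, and write $\tilde q=q-\langle q\rangle$. For a scalar parameter, at $\theta^*$,

$$\epsilon=\langle z\rangle,\qquad A=\langle\tilde z\tilde z^\top\rangle,\qquad a:=\partial_\theta\epsilon=\langle\tilde f\tilde z\rangle,\qquad B:=\partial_\theta A=\langle\tilde f\tilde z\tilde z^\top\rangle .$$

Thus $A$ is the conditional covariance of the regression target, and $A^{-1}$ is the Godambe weight in these units. We also write $F(\tau)=\langle f\rangle_\tau$. Then $\mathcal I_\tau=\mathbb EF(\tau)F(\tau)^\top$ is the Fisher information of $Y_\tau$.

**Godambe information:** The information of an unbiased estimating function $\psi$ is

$$\mathcal G(\psi)=\mathbb E[f\psi^\top]\;\mathbb E[\psi\psi^\top]^{+}\;\mathbb E[\psi f^\top].$$

Its inverse is the sandwich covariance (Godambe, 1960). Under standard conditions, this is the asymptotic covariance of averaged stochastic gradient descent on fresh examples (Polyak and Juditsky, 1992). The matrix $\mathcal I-\mathcal G(\psi)$ is the error of the best linear prediction of $f$ from $\psi$, so

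$$\mathcal I\succeq\mathcal G(\psi)\succeq\mathcal I-\mathbb E(\psi-f)(\psi-f)^\top.\tag{2}$$

## 3 ANALYSIS

We first bound what weighting can achieve (Section 3.1). We then prove two estimates on the heteroscedasticity (Section 3.2), use them to build an efficient gradient (Section 3.3), and show that its cost is optimal (Section 3.4). All proofs are in Appendix A.

### 3.1 The Limit of Weighting for Arbitrary Noise and Order

**Definition 3.1 (Weighted DSM).** Fix arbitrary noising channels $q_1,\dots,q_m$. A random noise level counts as part of a channel's output. Given $X$, draw $Y_j\sim q_j(\cdot\mid X)$ independently. For targets $h_j(x,y)\in\mathbb R^r$, a weighted DSM estimating function is

$$\psi=\sum_{j=1}^m w_j(Y_j)^\top\big(h_j(X,Y_j)-\mathbb E[h_j\mid Y_j]\big),$$

with square-integrable summands. The targets may depend on $p$. The weights $w_j$ may depend on both $p$ and $f$.

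**Theorem 3.2.** *Let $d\ge8$. For any channels and targets, there is a binary model in which every weighted DSM estimating function satisfies*

$$\mathcal G(\psi)\le C\,\frac{m\log\big((r+1)d\big)}{d}.$$

**Remark.** Zhang et al. (2025) build their targets from the conditional score by the recursion $h\mapsto\nabla h+h\otimes(\nabla\log q-s_1)$, where $s_1$ is the marginal score. By induction, all targets of order at most $k$ are combinations of the functions $\partial_y^\alpha q/q$, $|\alpha|\le k$, with coefficients depending only on $y$. We may therefore take $r+1=\binom{d+k}k\le(d+1)^k$. Their Godambe-weighted estimators, for every smooth noise, thus have worst-case efficiency $O(mk\log d/d)$. The proof is in Appendix A.2.

### 3.2 How Much Heteroscedasticity There Can Be

Fix $\eta\in(0,1)$ and put $J=\lceil C_0\log(2dHK/\eta)\rceil$, where $C_0$ is a large absolute constant. For $s>0$, let

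$$B_s=\big\langle\big(\tilde f-a^\top(A+s\,\mathrm{Id})^{-1}\tilde z\big)\,\tilde z\tilde z^\top\big\rangle .$$

This is $B$ with $f$ replaced by its residual after a ridge regression on the denoising target.

**Lemma 3.3.** *Let $f$ be scalar with $\mathbb Ef^2=1$. Then, for every $s>0$,*

$$\mathbb E\int\|A\|_F^2\,d\tau\le2dH,\tag{3}$$

$$\mathbb E\int\operatorname{tr}\big(B_s(A+s\,\mathrm{Id})^{-1}B_s\big)\,d\tau\le\tfrac12,\tag{4}$$

$$\mathbb E\int\frac{\|B\|_F^2}{1+\|A\|_{\rm op}}\,d\tau\le3J^3.\tag{5}$$

**Remark.** Inequality (3) is a standard consequence of stochastic localization. It says that the average size of $A$ is $O(\sqrt d)$, although $A$ can have eigenvalues of order $d$. Inequalities (4) and (5) are the new ingredient. A random-probe estimate of $\operatorname{tr}B$ has variance of order $\|B\|_F^2$. By (5), a density of probes proportional to $1+\|A\|$ controls this variance. By (3), that density costs only $\sqrt d$ on average. The proof is in Appendix A.3.

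### 3.3 An Efficient Stochastic Gradient

Put $\kappa=J\sqrt d$ and $\nu=C_2J^4/\eta$. The absolute constants $c_0,C_1,C_2$ are fixed in the proof. For an interval $I$ of noise levels, let $t_I$ be its midpoint and $R_I=C_1|I|$.

**Definition 3.4 (Adaptive gradient).** Given $X$, draw one noise vector $Z$. All evaluations are at points $(Y_\tau,\tau)$. Write

$$\rho(\tau)=Z\cdot\epsilon_\theta,\qquad g_\xi(\tau)=\nabla_\theta\big[\xi^\top A_\theta\,\xi+\epsilon_\theta\cdot(\epsilon_\theta-Z)\big].$$

1. **Bisect.** Divide the window into equal intervals with $c_0/(2\kappa)\le R_I\le c_0/\kappa$. Recursively halve every interval for which
$$R_I>c_0/\kappa^2\quad\text{and}\quad R_I\,|\rho(t_I+R_I)-\rho(t_I-R_I)|>1.$$

2. **Allocate.** On each final interval $I$, take the $J$ Gauss–Legendre nodes $t_j$, with weights $\omega_j$ summing to one. Draw independent standard Gaussian vectors $\zeta_1,\zeta_2,\zeta_3$, and set
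$$S_I=\sum_{i=1}^3\sum_{j=1}^J\omega_j|A_\theta(t_j)\zeta_i|^2,\qquad n_I=\big\lceil\nu|I|(1+\sqrt{S_I})\big\rceil.$$

3. **Integrate.** Draw $\xi$ uniformly from $\{\pm1\}^d$ and $U$ uniformly from $I$. Let $P_\xi$ be the polynomial of degree below $J$ interpolating $g_\xi$ at the nodes, and set
$$G_I=\int_IP_\xi\,d\tau+|I|\big(g_\xi(U)-P_\xi(U)\big).$$
Let $\bar G_I$ be the average of $n_I$ independent copies. Output $\psi=-\sum_I\bar G_I$.

**Theorem 3.5.** *The adaptive gradient has the following properties.*

*(a) For every regular network and every $\theta$, $\ \mathbb E[\psi\mid X]=-\nabla_\theta\mathcal L(\theta;X)$.*

*(b) In a well-specified model, at $\theta^*$,*
$$\mathbb E[\psi\mid X,Z]=F(\tau_1)-F(\tau_0),\qquad\mathbb E\operatorname{Cov}(\psi\mid X,Z)\preceq\eta\,\mathcal I .$$

*(c) In the setting of (b), the expected total number of evaluations in all three steps is at most*
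$$C\,\frac{H\sqrt d}{\eta}\,\log^5\!\Big(\frac{2dHK}\eta\Big).$$

*(d) If, in addition, the window is wide enough that $\mathcal I_{\tau_1}-\mathcal I_{\tau_0}\succeq(1-\eta)\mathcal I$, then*
$$\mathbb E(\psi-f)(\psi-f)^\top\preceq3\eta\,\mathcal I\qquad\text{and}\qquad\mathcal G(\psi)\succeq(1-3\eta)\,\mathcal I .$$

**Remark.** The expected objective is unchanged, and no density, normalizing constant, full Jacobian or matrix inverse is computed. The bound in (c) does not involve the number of parameters. Godambe weighting discounts the points where $A$ is large, whereas Step 2 gives them more evaluations. The proof is in Appendix A.4.

### 3.4 Optimality of the Square Root

**Definition 3.6 (Selection rule).** Fix a constant $D\ge1$. A selection rule sees $p$, $X$ and up to $d^D$ noise vectors. Each vector is standard Gaussian and independent of $X$, and they may be coupled arbitrarily. Using unlimited computation and randomness, but without seeing $f$, the rule selects $m$ pairs consisting of a noise vector and a level $|\tau|\le D\log d$. It also selects vectors $w_j$ and matrices $W_j$, and outputs

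$$\psi=\sum_{j=1}^m\big(w_j\cdot a_j+\operatorname{tr}(W_jB_j)\big).$$

Here $a_j,B_j$ are the parameter derivatives of $\epsilon,A$ at the $j$th selected noisy copy of $X$. We require $\sum_j(|w_j|+\|W_j\|_F)\le d^D$ with probability at least $0.9$.

The rule is *accurate for $p$* if $\mathbb E(\psi-f)^2\le1/2$ in every binary model with base law $p$.

**Theorem 3.7.** *For every $D$ there is $c_D>0$ such that the following hold for all large $d$.*

*(a) For some $p$ on $\{\pm1\}^d$, every accurate selection rule has $\mathbb Em\ge c_D\sqrt d/\log d$.*

*(b) For some $p$ on $\{\pm1\}^d$, every accurate selection rule whose list of levels and noise-vector indices is independent of $X$ and the noise vectors has $\mathbb Em\ge c_D\,d/\log d$.*

**Remark.** Forward passes are free in this model, and only gradient evaluations are counted. Part (b) covers stratified levels, antithetic noise, and schedules tuned to $p$ but shared by all examples. The proof is in Appendix A.5.

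## 4 EVALUATIONS

We compare the methods analytically on binary models, with $\sigma\in[1/d,d]$ and $d$ large. Appendix A.6 proves the claims in this section.

**A common benchmark:** This window loses only $O(1/d)$ of the Fisher information. For fixed $\eta$, the adaptive gradient is a selection rule with $D=2$. Moreover, every selection rule that is unbiased for $-\nabla_\theta\mathcal L(\theta;X)$ and has efficiency at least $3/4$ is accurate. The theorems therefore give the following worst-case costs of efficiency $3/4$.

| Method | Evaluations per example |
|---|---|
| Weighted DSM, any fixed noise, orders up to $k$ | $\Omega(d/(k\log d))$ |
| Unbiased selection, levels independent of the example | $\Omega(d/\log d)$ |
| Unbiased selection, unrestricted | $\Omega(\sqrt d/\log d)$ |
| Adaptive gradient | $O(\sqrt d\log^6d)$ |

**The value of higher-order scores:** The dependence on $k$ in Theorem 3.2 is attained, up to logarithms.

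**Lemma 4.1.** *Let $5\log d\le k\le d$. In every binary model, one Gaussian draw at a uniform level $\tau$, with targets of orders $1,\dots,k$ and jointly optimal weights, has $\mathcal G\ge ck/(d\log d)$.*

Thus the best worst-case efficiency of one order-$k$ draw is $k/d$ up to logarithms. No other noise improves on Gaussian noise by more than such factors.

## 5 DISCUSSION AND LIMITATIONS

**Statistical efficiency and gradient variance:** Zhang et al. (2025) describe a tradeoff between these two goals within the class of weights. The adaptive gradient meets both, since it is close in mean square to the likelihood gradient itself. The price is paid in evaluations.

**Scope of the upper bound:** Unbiasedness holds for any regular network. The variance and cost bounds hold at the true parameter of a well-specified family of exact denoisers. They do not cover the path of optimization, or networks whose outputs at different levels are inconsistent with a single distribution. We have not optimized the constants or logarithms, have run no experiments, and claim no speedup at present-day dimensions.

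**Scope of the lower bounds:** Theorem 3.2 assumes conditionally independent draws from channels fixed in advance. Theorem 3.7 allows coupling and adaptivity, but assumes Gaussian noise and linear rules with polynomially bounded coefficients. We do not know whether queries at arbitrary points can beat $\sqrt d$.

## 6 RELATED WORK

Koehler et al. (2023) related the inefficiency of score matching to isoperimetry. Qin and Risteski (2024) and Lütke Schwienhorst et al. (2026) showed that multiple noise levels help on Gaussian mixtures. Chewi et al. (2025) proved general asymptotic efficiency with exact noise expectations. Zhang et al. (2025) and Raju and Zhang (2026) study the conditional variance of the target. Importance sampling and optimal design of a common noise schedule appear in Nichol and Dhariwal (2021), Song et al. (2021), Kingma et al. (2021) and Ambrogioni et al. (2026). To our knowledge, no earlier work attains likelihood efficiency for general data with a number of evaluations sublinear in $d$.

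A square-root law is known for diffusion *sampling*. Xun and Price (2026) proved an $\tilde\Omega(\sqrt d)$ query bound, and two recent preprints match it (arXiv:2612.31494 and arXiv:2612.27482), the first using adaptive time steps. These results concern drawing a sample from given scores. Our problem requires controlling a parameter gradient relative to its Fisher information.

Several of our tools come from earlier work. Integrating the derivative of a log-partition function is path sampling (Gelman and Meng, 1998). The quadratic gain from adapting a schedule to a convex log-partition function is due to Štefankovič et al. (2009), and our count of bisections follows that idea. The random probes are those of Hutchinson (1989). We use stochastic localization (Eldan, 2013) in the form of El Alaoui and Montanari (2022), and Benton et al. (2024) use the identity behind (3) for sampling. Random codebooks of unknown size underlie the bound of Xun and Price. Lemma A.1 is an information-density argument in the style of Verdú and Han (1994).

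## 7 CONCLUSION

DSM can recover the efficiency of maximum likelihood with about $\sqrt d$ evaluations per example, and selection rules cannot do with fewer. Reweighting needs about $d$, for every fixed noise distribution and every bounded score order. The gain comes from using the heteroscedasticity to allocate evaluations. Extending the variance bound to misspecified networks is the main remaining question.

## References

- Ambrogioni, L. et al. (2026). From atoms to entropy: optimal noise allocation for diffusion training in the convex regime. arXiv:2607.20540.
- Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- Chewi, S., Kalavasis, A., Mehrotra, A. and Montasser, O. (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
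- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants. *Statistical Science*.
- Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.*
- Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Statist. Simul. Comput.*
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR*.
- Kingma, D., Salimans, T., Poole, B. and Ho, J. (2021). Variational diffusion models. *NeurIPS*.
- Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.
- Lütke Schwienhorst, B., Klein, N. and Lederer, J. (2026). Diffusion-based denoising beats vanilla score matching in parameter estimation. arXiv:2605.22950.
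- Nichol, A. and Dhariwal, P. (2021). Improved denoising diffusion probabilistic models. *ICML*.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Qin, Y. and Risteski, A. (2024). Fit like you sample. *COLT*.
- Raju, A. and Zhang, K. (2026). The loss floor of denoising score matching. arXiv:2608.23916.
- *Score accuracy and the query complexity of diffusion sampling* (2026). arXiv:2612.27482.
- *Settling the query complexity of diffusion model sampling* (2026). arXiv:2612.31494.
- Song, Y., Durkan, C., Murray, I. and Ermon, S. (2021). Maximum likelihood training of score-based diffusion models. *NeurIPS*.
- Štefankovič, D., Vempala, S. and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*.
- Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Trans. Inf. Theory*.
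- Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zhang, J., Newbury, R., Zhang, X., Tran, T., Kulić, D. and Burke, M. (2025). Heteroscedasticity of denoising score matching with generalised smooth noise. arXiv:2508.01597.

## A Proofs for Theorems and Lemmas

We use two facts repeatedly. First, at a deterministic level $\tau$, the tower property gives $\mathbb E\langle q(x,z)\rangle_\tau=\mathbb Eq(X,Z)$. In particular, $z$ has standard Gaussian moments under $\mathbb E\langle\cdot\rangle$.

Second, a polynomial $P$ of degree below $J$ with values in a Euclidean space satisfies, on any interval $I$,

$$\sup_I|P|^2\le\frac{J^2}{|I|}\int_I|P|^2.\tag{6}$$

This follows from the Legendre expansion and Cauchy–Schwarz, since $\sum_{j<J}(2j+1)=J^2$.

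We call a quantity *negligible* if it is at most $C(JdHK/\eta)^Ce^{-cJ}$, with constants independent of $C_0$. Choosing $C_0$ last makes each negligible quantity below at most $\eta/10$.

### A.1 A random coding lemma

**Lemma A.1.** *Let $q$ be a channel on $\{\pm1\}^n$, with output law $\bar q$ under uniform input. Draw words $x_1,\dots,x_M$ independently and uniformly, an index $l$ with probabilities $(\pi_j)$, and $Y\sim q(\cdot\mid x_l)$. Put*

$$L_j=\frac{dq(\cdot\mid x_j)}{d\bar q}(Y),\qquad\bar L=\sum_j\pi_jL_j,\qquad\mu=\frac{\pi_lL_l}{\bar L},$$

*so that $\mu$ is the posterior probability of the true index. For $\delta,\delta'\in(0,1/2)$,*

$$\mathbb P\big(\delta<\mu<1-\delta,\ \ \pi_lL_l\notin[\delta\delta',1/(\delta\delta')]\big)\le2\delta'.\tag{7}$$

*For uniform $\pi$, summing over any $N$ distinct sizes $M=2^i$ gives*

$$\sum_M\mathbb P(\delta<\mu<1-\delta)\le2\delta N+4\log_2(1/\delta)+1.\tag{8}$$

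*Proof.* If $\mu>\delta$ and $\pi_lL_l<\delta\delta'$, then $\bar L<\delta'$. This has probability at most $\delta'$, because given the words, $Y$ has density $\bar L$ with respect to $\bar q$.

If $\mu<1-\delta$ and $\pi_lL_l>1/(\delta\delta')$, then $\sum_{j\ne l}\pi_jL_j>1/\delta'$. This sum has mean at most one, since the other words are independent of $Y$ given $l$. Markov's inequality completes (7).

For (8), take $\delta'=\delta$. The law of $L_l$ does not depend on $M$, and $\delta^2\le L_l/M\le\delta^{-2}$ holds for at most $4\log_2(1/\delta)+1$ dyadic values of $M$. ∎

### A.2 Proof of Theorem 3.2

**The codebook.** Put $\delta=1/((r+1)d)$ and $N=\lfloor d/8\rfloor$. Choose $M=2^i$ with $i$ uniform in $(N,2N]$, and draw $M$ random words. They are distinct with probability at least $1/2$. By (8), there is a set of $M\ge2$ distinct words whose uniform law $p$ satisfies

$$\sum_{j=1}^m\mathbb P\big(\delta<p(X\mid Y_j)<1-\delta\big)\le Cm\log(1/\delta)/d.\tag{9}$$

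**A trace bound.** Let $\Pi_j$ be the orthogonal projection of $L^2(X,Y_j)$ onto the functions $w(Y_j)^\top(h_j-\mathbb E[h_j\mid Y_j])$. Define the positive contraction $\mathcal T_jg=\mathbb E[\Pi_jg\mid X]$ on $L^2(p)$.

Given $Y_j$, with posterior masses $\mu_x$, the map $\Pi_j$ acts as a projection of rank at most $r$ whose range is orthogonal to the constants. Its diagonal entries $\ell_x$ in the basis $1_x/\sqrt{\mu_x}$ therefore satisfy $\sum_x\ell_x\le r$ and $\ell_x\le1-\mu_x$. Hence

$$\frac{\operatorname{tr}\mathcal T_j}M=\mathbb E\sum_x\mu_x\ell_x\le r\delta+\delta+\mathbb P\big(\delta<p(X\mid Y_j)<1-\delta\big).\tag{10}$$

**Combining the draws.** Let $V$ be the span of all eigenvectors of the $\mathcal T_j$ with eigenvalue above $1/2$. Then $\dim V\le2\sum_j\operatorname{tr}\mathcal T_j$. Write $f=f_V+f'$ with $f_V\in V$ and $f'\perp V$. Put $g_j=(\mathrm{Id}-\mathcal T_j)^{-1}f'$, inverting on the eigenvalues at most $1/2$. Then

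$$\|\Pi_jg_j\|^2=\mathbb E[g_j\mathcal T_jg_j]\le4\,\mathbb E[f'\mathcal T_jf'].$$

The $j$th summand $\psi_j$ of $\psi$ lies in the range of $\Pi_j$, so

$$|\mathbb E\psi_jf'|=\big|\mathbb E\,\psi_j\big(\Pi_jg_j-\mathbb E[\Pi_jg_j\mid X]\big)\big|\le\big(\mathbb E\operatorname{Var}(\psi_j\mid X)\big)^{1/2}\|\Pi_jg_j\|.$$

Conditional independence gives $\sum_j\mathbb E\operatorname{Var}(\psi_j\mid X)\le\mathbb E\psi^2$. By Cauchy–Schwarz, for every choice of weights,

$$\mathcal G(\psi)=\frac{(\mathbb E\psi f)^2}{\mathbb E\psi^2}\le2\|f_V\|^2+8\sum_j\mathbb E[f'\mathcal T_jf'].$$

Let $f$ be a uniformly random balanced signing of the words. It is a unit vector whose law is isotropic in the $(M-1)$-dimensional space of centered functions. The right side therefore has mean at most $12\sum_j\operatorname{tr}\mathcal T_j/(M-1)$. By (9) and (10), some signing satisfies the claimed bound. ∎

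### A.3 Proof of Lemma 3.3

The expectations involve only the law of $Y_\tau$ at each level. We may therefore couple the levels by observing $\gamma X$ plus a Brownian motion at time $\gamma=e^{2\tau}$. The posterior then obeys the filtering equation $d\langle q\rangle=\langle\tilde q\tilde x\rangle\cdot dW$, where $W$ is a Brownian motion (El Alaoui and Montanari, 2022). Put

$$v=\langle\tilde f^2\rangle,\quad b=\langle\tilde f\tilde x\rangle,\quad\Sigma=\langle\tilde x\tilde x^\top\rangle,\quad\Psi=\langle\tilde f\tilde x\tilde x^\top\rangle,\quad\Theta_i=\langle\tilde x_i\tilde x\tilde x^\top\rangle.$$

By Itô's formula, $v$ has drift $-|b|^2$, and

$$db=\Psi\,dW-\Sigma b\,d\gamma,\qquad d\Sigma=\sum_i\Theta_i\,dW_i-\Sigma^2d\gamma.$$

**Proof of (3).** The nonnegative process $\operatorname{tr}A=\gamma\operatorname{tr}\Sigma$ has drift $2(\operatorname{tr}A-\|A\|_F^2)\,d\tau$, and $\mathbb E\operatorname{tr}A\le d$. Stopping and Fatou's lemma give $2\,\mathbb E\int\|A\|_F^2\,d\tau\le d+2dH$.

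**Proof of (4).** Let $\Omega=(\Sigma+s\gamma^{-1}\mathrm{Id})^{-1}$ and $\beta=\Omega b$. Consider

$$\mathcal R=v-b^\top\Omega b=\min_{\beta'}\Big\{\big\langle(\tilde f-\beta'\cdot\tilde x)^2\big\rangle+\frac s\gamma|\beta'|^2\Big\}\ge0.$$

Under a perturbation $(\Delta b,\Delta\Sigma)$, the change in $b^\top\Omega b$ is, to second order,

$$2\beta\cdot\Delta b-\beta^\top\Delta\Sigma\,\beta+(\Delta b-\Delta\Sigma\,\beta)^\top\Omega\,(\Delta b-\Delta\Sigma\,\beta).$$

Since $\tilde z=-\sqrt\gamma\,\tilde x$, we have $\Psi e_i-\Theta_i\beta=B_se_i/\gamma$ and $\Omega=\gamma(A+s\,\mathrm{Id})^{-1}$. The drift of $\mathcal R$ per unit of $\gamma$ is therefore

$$-|b-\Sigma\beta|^2-\frac s{\gamma^2}|\beta|^2-\frac1\gamma\operatorname{tr}\big(B_s(A+s\,\mathrm{Id})^{-1}B_s\big).$$

All three terms are nonpositive, $\mathcal R\ge0$, and initially $\mathbb E\mathcal R\le1$. Stopping, Fatou's lemma and $d\gamma/\gamma=2\,d\tau$ give (4).

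**Proof of (5).** We recover $B$ from the matrices $B_s$ by extrapolating in $u=1/s$. Fix a posterior, and put $\lambda=1+\|A\|_{\rm op}$ and $\Gamma^2=\langle\tilde f^2\rangle\langle|\tilde z|^4\rangle$. For $0<u\le1/(2\lambda)$,

$$B_{1/u}=B+\sum_{j\ge1}(-u)^j\big\langle(A^{j-1}a\cdot\tilde z)\,\tilde z\tilde z^\top\big\rangle.$$

We have $|a|^2\le\lambda\langle\tilde f^2\rangle$, so $a^\top A^{2j-1}a\le\lambda^{2j}\langle\tilde f^2\rangle$. By Cauchy–Schwarz, the term of degree $j\ge0$ has Frobenius norm at most $2^{-j}\Gamma$. Applying (6) on $[0,1/(2\lambda)]$ to the terms of degree below $J$ gives

$$\|B\|_F^2\le4J^2\lambda\int_0^{1/(2\lambda)}\|B_{1/u}\|_F^2\,du+8J^24^{-J}\Gamma^2.$$

The range $u\le2^{-J}$ contributes at most $4\cdot2^{-J}\Gamma^2$ to the integral. On the remaining range, $A+u^{-1}\mathrm{Id}\preceq\frac3{2u}\mathrm{Id}$. Thus

$$\frac{\|B\|_F^2}\lambda\le6J^2\int_{2^{-J}}^1\operatorname{tr}\big(B_{1/u}(A+u^{-1}\mathrm{Id})^{-1}B_{1/u}\big)\frac{du}u+CJ^22^{-J}\Gamma^2.$$

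Take expectations and integrate in $\tau$. By (4), the first term contributes at most $3J^3\log2$. The second is negligible, since $\mathbb E\Gamma^2\le CK^2d^2$. ∎

### A.4 Proof of Theorem 3.5

**Step 1: the mean.** The partition depends only on $(X,Z)$, and $n_I$ is independent of the draws $(\xi,U)$ given $(X,Z)$. Averaging $G_I$ over $U$ gives $\int_Ig_\xi$. Averaging over $\xi$ then gives

$$\mathbb E[\psi\mid X,Z]=-\int\nabla_\theta\big(\operatorname{tr}A_\theta+\epsilon_\theta\cdot(\epsilon_\theta-Z)\big)\,d\tau.$$

Together with (1), this proves (a).

From now on the model is well specified. The output $\psi$ is linear in $f$, with coefficients that do not depend on $f$. It therefore suffices to treat scalar $f$ with $\mathbb Ef^2=1$.

With $(X,Z)$ fixed, $z=Z+e^\tau(X-x)$ and $\partial_\tau z=z-Z$. Put

$$T=z\cdot(z-Z),\qquad\Lambda(\tau)=\log\int e^{-|z|^2/2}\,p(dx).$$

Differentiation gives

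$$\Lambda'=-\langle T\rangle,\qquad\frac d{d\tau}\langle q\rangle=\langle\partial_\tau q\rangle-\langle\tilde q\,\tilde T\rangle.\tag{11}$$

The integrand of (1) equals $\langle T\rangle$, and its parameter derivative is $\langle\tilde f\tilde T\rangle=-F'$. This proves the first claim of (b).

**Step 2: a good event.** Let $\varphi(z)=\cosh\big((|z|^2-d)/(16\sqrt d)\big)$ and $\Phi(\tau)=\langle\varphi(z)\rangle_\tau$. The chi-squared moment generating function gives $\mathbb E\varphi(Z)^2\le2$. Since $|\partial_\tau\varphi(z)|\le\varphi(z)|T|$, equation (11) gives

$$\mathbb E|\Phi'|\le2\big(\mathbb E\langle\varphi^2\rangle\big)^{1/2}\big(\mathbb E\langle T^2\rangle\big)^{1/2}\le Cd.$$

Let $\mathcal E$ be the event that $\varphi(Z)\le e^J$ and $\Phi\le e^J$ throughout $[\tau_0-1,\tau_1+1]$. Bounding $\sup\Phi$ by one value plus $\int|\Phi'|$, we obtain

$$\mathbb P(\mathcal E^c)\le CdHe^{-J}.$$

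On $\mathcal E$, Jensen's inequality gives, throughout this enlarged window,

$$\big|\langle|z|^2\rangle-d\big|\le32\kappa,\qquad|Z|^2\le33\kappa^2,\qquad\big\langle e^{|z|^2/(16\kappa^2)}\big\rangle\le e^3.\tag{12}$$

For the last bound, raise $\langle e^{|z|^2/(16\sqrt d)}\rangle\le2e^{J+\sqrt d/16}$ to the power $\sqrt d/\kappa^2$.

Now $\Lambda'=\rho-\langle|z|^2\rangle$ and $\Lambda''=\langle\tilde T^2\rangle-\langle(2z-Z)\cdot(z-Z)\rangle$. So on $\mathcal E$,

$$|\Lambda'-\rho+d|\le C\kappa,\qquad|\Lambda'|\le C\kappa^2,\qquad\Lambda''\ge-C\kappa^2.\tag{13}$$

The last two bounds imply $\int_{\tau_0-1}^{\tau_1+1}|\Lambda''|\le C\kappa^2H$.

**Step 3: the partition.** Call an interval a *candidate* if the bisection can produce it for some $(X,Z)$. The candidates form a deterministic family of at most $C\kappa^2H$ intervals.

Work on $\mathcal E$, take $c_0$ small, and write $t=t_I$, $R=R_I$. If $I$ is halved, then (13) and $R\le c_0/\kappa$ give

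$$\int_{t-R}^{t+R}|\Lambda''|\ge\frac1R-C\kappa\ge\frac1{2R}.$$

Within one generation, these test intervals have overlap at most $2C_1+1$. So at most $CR\kappa^2H$ intervals of that generation are halved. Summing the geometric series in $R$, the final partition has at most $C\kappa H$ intervals.

For a final interval, the oscillation of $\Lambda'$ on $[t-R,t+R]$ is at most $2/R$. If $R\le c_0/\kappa^2$, this follows from $|\Lambda'|\le C\kappa^2$. Otherwise $|\rho(t+R)-\rho(t-R)|\le1/R$, and the first and third bounds in (13) limit the oscillation to $1/R+C\kappa+C\kappa^2R\le2/R$. Consequently,

$$|\Lambda(t+u)-\Lambda(t)-u\Lambda'(t)|\le2\qquad(|u|\le R).\tag{14}$$

**Step 4: analyticity on final intervals.** We remain on $\mathcal E$. At level $t$, put $Q=|z-Z|^2/2$ and $v=e^u-1$. Moving to level $t+u$ replaces $z$ by $z+v(z-Z)$. It therefore reweights the posterior in proportion to $w_u=\exp(-v\tilde T-v^2Q)$, and

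$$\langle w_u\rangle_t=\exp\big(\Lambda(t+u)-\Lambda(t)-v\Lambda'(t)\big).$$

At $v=\pm R/2$ we have $|u|\le R$ and $|v-u|\le R^2$, so (13) and (14) bound this by $e^3$. Also, (12) gives $\langle e^{R^2Q}\rangle_t\le C$. By Cauchy–Schwarz,

$$\langle e^{\pm R\tilde T/4}\rangle_t^2\le\langle e^{\pm R\tilde T/2-R^2Q/4}\rangle_t\,\langle e^{R^2Q/4}\rangle_t\le C.$$

A second application shows that $\Xi=R|\tilde T|+R^2Q$ satisfies $\langle e^{\Xi/8}\rangle_t\le C$.

For complex $|u|\le\delta_0R$, we have $|w_u-1|\le e^{2\delta_0\Xi}-1$. For a small absolute constant $\delta_0$, this has posterior $L^4$ norm at most $1/2$, so $|\langle w_u\rangle_t|\ge1/2$. Posterior averages at level $t+u$ are ratios $\langle qw_u\rangle_t/\langle w_u\rangle_t$. Hence $A$ and $g_\xi=\xi^\top B\xi+a\cdot(2\epsilon-Z)$ extend holomorphically to this disc. There, Hölder's inequality and (12) give

$$\|A\|_F\le C\kappa^2,\qquad|g_\xi|\le Cd\kappa^2\langle f^2\rangle_t^{1/2}.$$

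Take $C_1=3/\delta_0$, so that the disc has radius $3|I|$. Points of $I$ are within $|I|$ of every node, while the boundary circle is at distance at least $2.5|I|$. Hermite's contour formula thus bounds the interpolation error on $I$ by $2^{1-J}$ times the supremum on the disc. In particular,

$$\sup_I|g_\xi-P_\xi|^2\le Cd^2\kappa^44^{-J}\langle f^2\rangle_t,\tag{15}$$

and the interpolant of $A$ has error at most $1$.

Put $\alpha_I^2=\sum_j\omega_j\|A(t_j)\|_F^2$. By exactness of Gauss quadrature, this is the mean square of the interpolant of $A$ over $I$. Using (6) and the triangle inequality,

$$1+\sup_I\|A\|_{\rm op}\le J(1+\alpha_I),\qquad\alpha_I\le1+\Big(\frac1{|I|}\int_I\|A\|_F^2\Big)^{1/2}.\tag{16}$$

**Step 5: the variance.** Given $(X,Z)$, the variable $S_I$ is a nonnegative combination of $\chi^2_3$ variables with total weight $\alpha_I^2$. Its mean is $3\alpha_I^2$. By convexity and $\mathbb E[1/\chi_3^2]=1$, the mean of $1/S_I$ is at most $\alpha_I^{-2}$. Hence

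$$\mathbb E[1/n_I\mid X,Z]\le\min\Big\{1,\frac2{\nu|I|(1+\alpha_I)}\Big\}.$$

Moreover, $\operatorname{Var}(\psi\mid X,Z)=\sum_I\mathbb E[1/n_I\mid X,Z]\operatorname{Var}(G_I\mid X,Z)$. Since $\operatorname{Var}(\xi^\top M\xi)\le2\|M\|_F^2$ for symmetric $M$,

$$\operatorname{Var}(G_I\mid X,Z)\le2|I|\int_I\|B\|_F^2\,d\tau+\max_\xi\sup_I|g_\xi-P_\xi|^2.$$

On $\mathcal E$, the second terms contribute a negligible amount in expectation. To see this, sum the right side of (15) over all candidates, whose midpoints are deterministic. By (16) and (5), the first terms contribute at most

$$\frac{4J}\nu\,\mathbb E\int\frac{\|B\|_F^2}{1+\|A\|_{\rm op}}\,d\tau\le\frac{12J^4}\nu=\frac\eta2,$$

where we take $C_2=24$.

On $\mathcal E^c$, we use the bound

$$\mathbb E_UG_I^2\le C\Big(\sum_j\omega_jg_\xi(t_j)^2+\frac1{|I|}\int_Ig_\xi^2\Big),$$

which again follows from exactness of the quadrature. At a deterministic level,

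$$|g_\xi|\le Cd\,\langle f^2\rangle^{1/2}\big(\langle|z|^4\rangle^{1/2}+|Z|^2\big),$$

so $\|g_\xi\|_{L^3}\le CKd^2$. Summing over candidates and applying Hölder's inequality, the contribution of $\mathcal E^c$ is at most $C\kappa^2HK^2d^4\,\mathbb P(\mathcal E^c)^{1/3}$. This is negligible, which completes (b).

**Step 6: the cost.** The number of evaluations is at most $CJ\sum_In_I$, and

$$\mathbb E[n_I\mid X,Z]\le1+\nu|I|(1+\sqrt3\,\alpha_I).$$

On $\mathcal E$ there are at most $C\kappa H$ intervals, and (16) gives $\sum_I|I|\alpha_I\le H+(H\int\|A\|_F^2)^{1/2}$. By (3), the expected cost on $\mathcal E$ is at most

$$CJ(\kappa H+\nu H\sqrt d)\le CJ^5H\sqrt d/\eta.$$

Every candidate has $\mathbb E\alpha_I^2\le Cd^2$, so the expected cost on $\mathcal E^c$ is negligible by Cauchy–Schwarz. This proves (c).

Finally, under the hypothesis of (d),

$$\mathbb E(\psi-f)^2\le\eta+\mathbb E\big(F(\tau_1)-f-F(\tau_0)\big)^2\le\eta+2(1-\mathcal I_{\tau_1})+2\mathcal I_{\tau_0}\le3\eta.$$

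Inequality (2) completes the proof. ∎

### A.5 Proof of Theorem 3.7

Constants here may depend on $D$. In both constructions, $X$ or a block of its coordinates is a word from a codebook. Let $\mu$ be the posterior probability of the true word, and put $\delta=d^{-3D-2}$. Call the word *active* at a noisy point if $\delta<\mu<1-\delta$. Call it *nearly active* if this holds with $\delta/3$ in place of $\delta$.

**Accurate rules must find active points.** Suppose that the codebook is a union of groups, each consisting of an even, superpolynomial number of equally likely words. Let $f$ be a random balanced signing $\chi$ of the words in each group. The rule's choices do not depend on $\chi$, and

$$\psi=\sum_xk(x)\chi(x),\qquad k(x)=\sum_j\operatorname{Cov}_j\big(1_x,\ w_j\cdot z+\tilde z^\top W_j\tilde z\big),$$

where $\operatorname{Cov}_j$ is the posterior covariance at the $j$th selected point.

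On the cube, $z$ ranges over a set of diameter at most $2d^{D+1/2}$. When the coefficient bound holds, the oscillations of the second arguments therefore sum to at most $8d^{3D+1}$. The covariance of a function with an event of probability $\mu$ is at most $\mu(1-\mu)$ times its oscillation. So the sum of $k$ over any set of words is polynomially bounded. If the true word $x_*$ is inactive at every selected point, we also have $|k(x_*)|\le8/d$. In that case, if its group has size $M$,

$$\mathbb E_\chi[\psi\,\chi(x_*)]=k(x_*)-\frac1{M-1}\sum_{\substack{x\ne x_*\\ \text{in its group}}}k(x)=o(1).$$

Hence $\mathbb E_\chi(\psi-f(X))^2\ge1-o(1)$. For an accurate rule, this case has probability at most $1/2+o(1)$. Allowing for failure of the coefficient bound,

$$\mathbb P(\text{the word is active at some selected point})\ge1/3.\tag{17}$$

**Reduction to a grid.** When $|Z|\le d$, the derivative in $\tau$ of $\log(\mu/(1-\mu))$ is at most $2\sup|T|\le Cd^{2D+2}$ in absolute value. There is therefore a grid of $d^C$ levels such that a word active at $\tau$ is nearly active at the closest grid level.

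**Part (a).** Put $n=\lfloor\sqrt d\rfloor$ and $N=\lfloor n/8\rfloor$. Take $N$ blocks of $n$ coordinates, indexed by $N<i\le2N$, and fix the remaining coordinates. Give block $i$ an independent random codebook of $2^i$ words. Let $p$ be the product of the uniform laws on these codebooks. With probability $1-o(1)$, no codebook repeats a word.

Fix a level and consider one noise vector. Over the randomness of the codebooks, $X$ and the noise, the blocks are independent. By (8), the expected number of nearly active blocks is at most $C\log d$. By the Chernoff bound, this number exceeds $u$ with probability at most $2^{-u}$, once $u$ is at least six times its mean.

Take $u=C'\log d$ with $C'$ large, and apply a union bound over the grid and the $d^D$ noise vectors. We can then fix codebooks without repetitions for which, with probability at least $0.9$, at most $C'\log d$ blocks are active at every available point.

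By (17), for each block, with probability at least $1/5$ this event holds and the block is active at a selected point. Summing over blocks gives $N/5\le C'\log d\cdot\mathbb Em$.

**Part (b).** Put $N=\lfloor d/8\rfloor$. Use one random codebook in $\{\pm1\}^d$, with groups $N<i\le2N$. Group $i$ has $2^i$ words, each of probability $2^{-i}/N$.

Apply (7) with $\delta/3$ and $\delta'=1/(d\cdot\#\text{grid})$. We can fix a codebook without repetitions for which the exceptional probabilities in (7), summed over the grid, are at most $4/d$.

For Gaussian noise, sign symmetry shows that the law of $L_l$ given the codebook and $l$ depends on neither. Also, $\log_2\pi_l$ is uniform on $N$ values with unit spacing. So $\pi_lL_l$ lies in the interval in (7) with probability at most $C\log d/N$.

Since $\mathbb P(|Z|>d)\le1/d$, the word is active at any fixed level with probability at most $C\log d/d$. The selection is independent of $X$ and the noise, so (17) gives $1/3\le\mathbb Em\cdot C\log d/d$. ∎

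### A.6 Proofs for Section 4

**The benchmark.** In a binary model, $|b|^2\le\langle\tilde f^2\rangle\operatorname{tr}\Sigma\le d$ in the notation of A.3. Integrating from $\gamma=0$ gives $\mathcal I_\tau\le de^{2\tau}$. Estimating $X$ by the signs of $Y_\tau$ gives $1-\mathcal I_\tau\le4d\exp(-e^{2\tau}/2)$. Thus the window $|\tau|\le\log d$ loses $O(1/d)$ of the information.

By (6), the absolute values of the Lagrange basis polynomials at the Gauss nodes sum to at most $J$. On $\mathcal E$, the coefficients of the adaptive gradient therefore have total norm at most $CHJ(d+\kappa)\le d^2$. So it is a selection rule with $D=2$.

Any unbiased rule has $\mathbb E\psi f=\mathcal I_{\tau_1}-\mathcal I_{\tau_0}=1-O(1/d)$, by Theorem 3.5(a) and (b). If also $\mathcal G(\psi)\ge3/4$, then $\mathbb E\psi^2\le4/3$. Hence $\mathbb E(\psi-f)^2\le1/3+O(1/d)$, and the rule is accurate.

**Proof of Lemma 4.1.** For Gaussian noise, the order-$j$ target is a polynomial in $z$ with leading term proportional to $z^{\otimes j}$. The centered targets therefore span the centered polynomials of degree at most $k$. Let $\Pi f$ be the posterior projection of $f$ onto this space. The choice $\psi=\Pi f$ has

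$$\mathcal G=\frac1H\int\mathbb E\langle(\Pi f)^2\rangle\,d\tau.$$

Put $\delta=k/(100d)$ and $\Delta=\frac12\log(1+\delta)$. Passing from level $\tau$ to $\tau+\Delta$ is equivalent to observing $\sqrt\delta\,\tilde z$ plus standard Gaussian noise. Write $\phi_y=\exp(\sqrt\delta\,y\cdot\tilde z-\delta|\tilde z|^2/2)$ and $f^\perp=\tilde f-\Pi f$. Then

$$\mathcal I_{\tau+\Delta}-\mathcal I_\tau\le2\,\mathbb E\langle(\Pi f)^2\rangle+2\,\mathbb E\Upsilon,\qquad\Upsilon=\mathbb E_{y\sim\mathcal N(0,\mathrm{Id})}\frac{\langle f^\perp\phi_y\rangle^2}{\langle\phi_y\rangle}.$$

Jensen's inequality gives $\langle\phi_y\rangle\ge e^{-\delta\langle|\tilde z|^2\rangle/2}$. The function $f^\perp$ is orthogonal to all polynomials of degree at most $k$, and $\langle(f^\perp)^2\rangle\le1$. Therefore

$$\Upsilon\le e^{\delta\langle|\tilde z|^2\rangle/2}\sum_{j>k}\frac{\delta^j}{j!}\big|\langle f^\perp\tilde z^{\otimes j}\rangle\big|^2\le2^{-k}\big\langle e^{3\delta|\tilde z|^2}\big\rangle.$$

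Using $|\tilde z|^2\le2|z|^2+2|\epsilon|^2$ and Jensen's inequality again,

$$\mathbb E\Upsilon\le2^{-k}\,\mathbb Ee^{12\delta|Z|^2}\le2^{-k}e^{24\delta d}\le d^{-2}.$$

Finally, $\int(\mathcal I_{\tau+\Delta}-\mathcal I_\tau)\,d\tau\ge\Delta(\mathcal I_{\tau_1}-\mathcal I_{\tau_0+\Delta})\ge\Delta/2$. Hence $\mathcal G\ge\Delta/(4H)-d^{-2}\ge ck/(d\log d)$. ∎
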